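# One Decoder for All Concave Penalties Under the Tensor Null Space Property, and Its Computational Price

Claude

*Autonomous unpublished manuscript*

**Abstract**—The generalized nonconvex approach to low-tubal-rank tensor recovery (Wang *et al.*, 2022) bounds the error of a global minimizer of a concave penalty $\psi$, measured in that same penalty. We determine how far this guarantee can be freed from the choice of penalty and from global minimization. If the robust tensor null space property (NSP) holds for the capped $L_1$ penalty, then a single, computationally unrestricted decoder meets the bound for all concave penalties at once, up to an absolute constant. Unless P = NP, the best worst-case constant attainable in polynomial time from noiseless data is $\sup_{x>0} n_3\psi(x/n_3)/\psi(x)$, up to factors depending only on the NSP constant. Here $n_3$ is the tube length. This quantity equals $n_3^{1-p}$ for $L_p$ and $n_3$ for the seven other penalties of Wang *et al.* One convex program followed by truncation attains it for every $\psi$. The lower bound holds even when the NSP for all penalties and the restricted isometry property hold with arbitrarily small fixed constants. Finally, for each of those seven penalties, spectral regularization loses a factor of order $n_3$ in the worst case if it must also meet the bound for the tensor nuclear norm, however it is tuned. Neither gap occurs for matrices.

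**Index Terms**—Computational lower bound, concave penalty, instance optimality, low-tubal-rank tensor recovery, null space property.

## I. INTRODUCTION

Low-tubal-rank recovery estimates a tensor $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$ from linear observations $\mathcal T$ with $\|\Phi(\mathcal X)-\mathcal T\|_F\le\varepsilon$. Real data have only approximately low tubal rank. A useful guarantee should therefore compare the error with the tail $\mathcal X_{>r}$, which remains after $r$ singular values are removed from every Fourier slice.

Wang *et al.* [1] give such a guarantee for a whole class of models. They apply a concave function $\psi$ to the singular values of all Fourier slices and take the normalized sum $\Psi$. Under a robust NSP with constants $a<1$ and $b$, their Theorem 8 bounds the error of a global minimizer $\mathcal X^\dagger$ of $\Psi$ over the feasible set by

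$$\Psi(\mathcal X-\mathcal X^\dagger)\le c_1\Psi(\mathcal X_{>r})+c_2\varepsilon,\qquad c_1=\frac{2+2a}{1-a},\quad c_2=\frac{4b}{1-a}.\tag{1}$$

They list eight penalties: $L_p$, ETP, Geman, Laplace, Logarithm, MCP, capped $L_1$ and SCAD. They also propose a reweighted algorithm, IR-t-TNN, which seeks a critical point of a regularized version of the model.

The bound (1) has two limitations. First, the estimator changes with the penalty, although different penalties measure different features of the error. A nearly linear penalty measures its total size, and a rapidly saturating one measures its rank. It would be better to control all of these with one estimate. Second, (1) concerns a global minimizer, and it is not clear that any efficient algorithm can match it. This article settles both questions up to constant factors.

### A. Related Works

*1) Models:* For sparse vectors, Gribonval and Nielsen [4] showed that uniform exact recovery by $L_1$ minimization implies the same for every concave penalty. Null space conditions for concave spectral penalties and for nonseparable penalties appear in [5] and [6]. When recovery is exact, the minimizers of the different penalties coincide. Our questions arise when the tail is nonzero and they differ.

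*2) Algorithms:* Sparse solutions of linear systems and minimizers of concave penalties are hard to approximate [7], [8]. These results assume no NSP. They also concern an objective value, whereas a decoder may return any tensor, feasible or not. Zhang *et al.* [9] proved a computational gap in sparse regression for ill-conditioned designs and estimators with sparse output. Our lower bound applies to well-conditioned operators and unrestricted outputs. Its proof uses the linear encoding of Label Cover from [7] and Selman's argument [10] that a polynomial-time selector for SAT implies P = NP.

*3) Theories:* Bounds of the form (1) are known as instance optimality. Cohen *et al.* [11] characterized them by an NSP of twice the order. Their theory was extended to general models and metrics in [12] and [13], and $L_p$ decoders were studied in [14]. The optimal decoders in [11]–[13] are built from the metric in which the guarantee is stated. For vectors and matrices, standard truncation arguments [15] pass from one metric to others. We show that for tensors this route incurs a loss depending on $n_3$. To avoid the loss, we adapt the geometric subdivision and telescoping behind the $K$-divisibility theorem of Brudnyi and Krugljak [16].

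### B. Our Contributions

This work has three main results.

First, if the robust NSP holds for capped $L_1$, one decoder satisfies (1) for all concave penalties, with $c_1$ replaced by $15c_1+3$ and a noise term adapted to $\psi$. It does not need the noise level. We also characterize, up to constants, the operators that admit such a decoder.

Second, assuming P ≠ NP, we find the best constant attainable in polynomial time for every concave penalty, up to factors depending on $a$. For each penalty admitted in [1], it tends to infinity with $n_3$. Hence no polynomial-time algorithm, including IR-t-TNN stopped after polynomial time, inherits (1) in general.

Third, we give an example on which spectral regularization cannot serve as a decoder for all penalties, even if it is solved globally and its regularizer is chosen from the data.

Table I summarizes the noiseless case.

**TABLE I.** Best constant $C$ in $\Psi(\mathcal X-\mathcal Z)\le C\,\Psi(\mathcal X_{>r})$, in the worst case over $n_1,n_2,r$ and the $a$-regular operators of Definition 3, for fixed $a$

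| Decoder | $L_p$ | Other seven penalties |
|---|---|---|
| Unrestricted, for all penalties at once | $O(1)$ | $O(1)$ |
| Polynomial time, if P ≠ NP | $\Theta(n_3^{1-p})$ | $\Theta(n_3)$ |
| Aligned (Definition 5), for $\psi$ and the nuclear norm at once | $\Omega(n_3^{(1-p)/(1+p)})$ | $\Theta(n_3)$ |

### C. Organization

Section II fixes the notation. Section III presents the decoder for all penalties, Section IV treats polynomial-time decoders, and Section V treats spectral regularization. Section VI concludes. The proofs are in the appendixes.

## II. NOTATIONS AND PRELIMINARIES

### A. Notations

Tensors are real, $n=\min\{n_1,n_2\}$, and $1\le r\le n$. We use the t-product $*$, the transpose $^\top$, the identity tensor $\mathcal I$ and the t-SVD of [2], [3]. The Fourier slices of $\mathcal W$ are the frontal slices of its discrete Fourier transform along the third mode. On these slices, $*$ is the matrix product and $^\top$ is the conjugate transpose.

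Let $\sigma_{ij}(\mathcal W)$ be the $i$th largest singular value of the $j$th Fourier slice. The tubal rank $\operatorname{rank}_t$ is the maximum of the slice ranks, and the average rank $\operatorname{rank}_a$ is their mean. The tensor nuclear norm (t-TNN) and the Frobenius norm satisfy

$$\|\mathcal W\|_*=\frac1{n_3}\sum_{i,j}\sigma_{ij}(\mathcal W),\qquad \|\mathcal W\|_F^2=\frac1{n_3}\sum_{i,j}\sigma_{ij}(\mathcal W)^2.$$

We write $\mathcal W_{\le k}$ for a t-SVD truncated to tubal rank at most $k$, and $\mathcal W_{>k}=\mathcal W-\mathcal W_{\le k}$. The symbol $\oplus$ denotes a block diagonal sum. A *decoder* is any map from observations to tensors.

We use Mirsky's inequality [17] on each slice, in the form

$$\frac1{n_3}\sum_{i,j}|\sigma_{ij}(\mathcal W)-\sigma_{ij}(\mathcal W')|\le\|\mathcal W-\mathcal W'\|_*.\tag{2}$$

### B. Penalties and the Null Space Property

**Definition 1 (Penalty):** A penalty is a continuous, concave, nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$ that is not identically zero. Put

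$$\Psi(\mathcal W)=\frac1{n_3}\sum_{i,j}\psi(\sigma_{ij}(\mathcal W)).$$

For the capped $L_1$ penalty $\psi(x)=\min\{x,\lambda\}$ with $\lambda>0$, we write $K_\lambda$ in place of $\Psi$.

The class in [1] also requires $\psi(x)/x\to0$ as $x\to\infty$. We drop this requirement in order to include the t-TNN. Every penalty is subadditive, is positive on $(0,\infty)$, and satisfies $\psi(cx)\le c\psi(x)$ for $c\ge1$.

**Definition 2 (Robust NSP [1]):** The operator $\Phi$ has the robust NSP of order $r$ for $\psi$, with constants $0<a<1$ and $b>0$, if every tensor $\mathcal H$ satisfies

$$\Psi(\mathcal H_{\le r})\le a\Psi(\mathcal H_{>r})+b\|\Phi(\mathcal H)\|_F.\tag{3}$$

**Proposition 1 (Basic Properties):**

1. $K_\lambda(\mathcal W)=\min\{\lambda\operatorname{rank}_a(\mathcal R)+\|\mathcal S\|_*:\mathcal W=\mathcal R+\mathcal S\}$.
2. Fix finitely many numbers $c_l\in\mathbb R$ and $x_l\ge0$. If $\sum_lc_l\psi(x_l)\le0$ for all capped $L_1$ penalties, then the same holds for all penalties.
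3. $\Psi$ is subadditive, and $\Psi(\mathcal W_{>k})\le\Psi(\mathcal W-\mathcal L)$ whenever $\operatorname{rank}_t(\mathcal L)\le k$.
4. If $\operatorname{rank}_t(\mathcal W)\le k$, then $\Psi(\mathcal W)\le k\,\psi(\|\mathcal W\|_*/k)$.

These facts are standard. Short proofs are included in Appendix A.

## III. ONE DECODER FOR ALL PENALTIES

Different penalties favor different explanations of the same data. One candidate tensor may have a tail of low rank and large norm, while another has a tail of high rank and small norm. The next lemma merges such candidates into one tensor.

**Lemma 1 (Gluing):** Let finitely many tensors $\mathcal X_\alpha$ and numbers $\rho_\alpha,\eta_\alpha\ge0$ satisfy

$$K_\lambda(\mathcal X_\alpha-\mathcal X_\beta)\le\lambda(\rho_\alpha+\rho_\beta)+\eta_\alpha+\eta_\beta\tag{4}$$

for all $\alpha,\beta$ and $\lambda>0$. Then there is a tensor $\mathcal Z$ such that $K_\lambda(\mathcal Z-\mathcal X_\alpha)\le15(\lambda\rho_\alpha+\eta_\alpha)$ for all $\alpha$ and $\lambda>0$.

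**Theorem 1 (Simultaneous Recovery):** Suppose that, for some $D,B\ge0$, every tensor $\mathcal H$ satisfies

$$K_1(\mathcal H)\le D\,K_1(\mathcal H_{>2r})+B\|\Phi(\mathcal H)\|_F.\tag{5}$$

Then there is a decoder $\Delta$, with outputs of tubal rank at most $r$, such that for every $\mathcal X$, every $\mathcal T$ and every penalty,

$$\Psi(\mathcal X-\Delta(\mathcal T))\le(30D+3)\,\Psi(\mathcal X_{>r})+2r\,\psi\!\left(\frac{15B\varepsilon}{r}\right),\tag{6}$$

where $\varepsilon=\|\Phi(\mathcal X)-\mathcal T\|_F$.

Conversely, if some decoder satisfies $K_1(\mathcal X-\Delta(\mathcal T))\le DK_1(\mathcal X_{>r})+B\varepsilon$ for all $\mathcal X$ and $\mathcal T$, then (5) holds.

**Corollary 1:** If (3) holds for $\psi(x)=\min\{x,1\}$, then one decoder satisfies (6) for all penalties, with $D=c_1/2$ and $B=c_2/2$.

*Remark 1:* When $\psi'(0)$ is finite, the noise term in Corollary 1 is at most $15c_2\psi'(0)\varepsilon$, which has the form in (1). For $L_p$ with $p<1$, no operator satisfies (3), as one sees by scaling a tensor of tubal rank one toward zero. Theorem 1 still covers $L_p$, with noise term $2r^{1-p}(15B\varepsilon)^p$.

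The decoder of Theorem 1 is not claimed to be efficient. The next section shows that in general it cannot be, unless P = NP.

## IV. POLYNOMIAL-TIME DECODERS

The relevant quantity is

$$\omega_\psi(n_3)=\sup_{x>0}\frac{n_3\,\psi(x/n_3)}{\psi(x)}\in[1,n_3].$$

It equals $1$ for the t-TNN and $n_3^{1-p}$ for $L_p$. The other seven penalties of [1] are bounded or logarithmic, so letting $x\to\infty$ gives $\omega_\psi(n_3)=n_3$ for each of them. Since $\omega_\psi(n_3)\ge n_3\psi(1)/\psi(n_3)$, it tends to infinity for every penalty with $\psi(x)/x\to0$.

We state the lower bounds for a narrow class of operators, which makes them stronger.

**Definition 3 (Regular Operator):** Let $0<a<1$. An operator $\Phi$ is *$a$-regular* of order $r$ if it is an orthogonal projection on $\mathbb R^{n_1\times n_2\times n_3}$ and every $\mathcal H$ in its null space satisfies

$$\Psi(\mathcal H_{\le r})\le a\Psi(\mathcal H_{>r})\ \text{ for every penalty},\qquad\|\mathcal H_{\le2r}\|_F^2\le a\|\mathcal H\|_F^2.$$

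**Proposition 2:** An $a$-regular operator satisfies (3), with $b=\sqrt n\,\psi'(0)$, for every penalty with $\psi'(0)<\infty$. It also has the tensor restricted isometry property [18]

$$(1-a)\|\mathcal W\|_F^2\le\|\Phi(\mathcal W)\|_F^2\le\|\mathcal W\|_F^2\qquad\text{whenever }\operatorname{rank}_t(\mathcal W)\le2r.$$

In particular, Corollary 1 applies to every $a$-regular operator.

**Definition 4 (Efficient Decoder):** Fix $\psi$, $n_3$ and a rational $a\in(0,1)$. An *efficient decoder with constant $C$* is a deterministic polynomial-time algorithm with the following property. It receives $n_1,n_2,r$, the rational matrix of $\Phi$, rational data $\mathcal T$ and a rational tolerance $\xi>0$. Whenever $\Phi$ is $a$-regular of order $r$, it returns a rational tensor $\mathcal Z$ such that

$$\Psi(\mathcal X-\mathcal Z)\le C\,\Psi(\mathcal X_{>r})+n\psi(\xi)\quad\text{for all }\mathcal X\text{ with }\Phi(\mathcal X)=\mathcal T.\tag{7}$$

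The last term permits rounding errors whose singular values are at most $\xi$.

### A. Convex Minimization With Truncation

**Theorem 2 (Upper Bound):** Suppose that (3) holds for the t-TNN and that $\|\Phi(\mathcal X)-\mathcal T\|_F\le\varepsilon$. Let $\mathcal Y$ minimize $\|\mathcal Y\|_*$ subject to $\|\Phi(\mathcal Y)-\mathcal T\|_F\le\varepsilon$, and put $s=\lfloor(5-a)r/4\rfloor$. Then, for every penalty,

$$\Psi(\mathcal X-\mathcal Y_{\le s})\le\frac{81\,\omega_\psi(n_3)}{(1-a)^2}\,\Psi(\mathcal X_{>r})+\frac{40r}{1-a}\,\psi\!\left(\frac{b\varepsilon}{r}\right).\tag{8}$$

For $\varepsilon=0$ and rational $a$, this yields one algorithm that is an efficient decoder with constant $81\,\omega_\psi(n_3)/(1-a)^2$ for every $\psi$.

### B. A Matching Lower Bound

**Theorem 3 (Lower Bound):** Fix a penalty $\psi$, a tube length $n_3$ and a rational $a\in(0,1)$. If there is an efficient decoder with constant

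$$C<\frac{a^2}{800}\,\omega_\psi(n_3),$$

then P = NP.

Theorems 2 and 3 match up to factors depending only on $a$. Thus, if P ≠ NP, an algorithm designed for one nonconvex penalty improves on truncated t-TNN minimization by at most such a factor in the worst case, even when the error is measured in its own penalty.

*Remark 2:* For matrices, $\omega_\psi(1)=1$, so one convex program already serves all penalties. For tensors, a tail confined to one Fourier slice can hide a parameter that affects all $n_3$ slices. In the proof, this parameter is determined by the data but is hard to compute. The hard instances have fixed $n_3$ and growing $n_1,n_2,r$. The theorem makes no claim about random operators.

## V. LIMITS OF SPECTRAL REGULARIZATION

Theorem 3 leaves open whether a well-chosen model from [1], solved globally, could replace the decoder of Theorem 1. We rule this out for a larger class of methods.

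**Definition 5 (Aligned Decoder):** A tensor $\mathcal Z$ is *aligned* with $(\Phi,\mathcal T)$ if some $\mathcal Y$ with $\Phi(\mathcal Y)=\mathcal T$ satisfies $\mathcal Y*\mathcal Z^\top=\mathcal Z*\mathcal Y^\top$. A decoder is aligned if its output is aligned for every $\mathcal T$ in the range of $\Phi$.

**Proposition 3:** Let $\Phi$ be an orthogonal projection and let $\mathcal T$ lie in its range. The following tensors are aligned.

1. Every tensor obtained from a solution of $\Phi(\mathcal Y)=\mathcal T$ by changing only the singular values in its t-SVD.
2. Every local minimizer of $f(\mathcal Z)+\frac12\|\Phi(\mathcal Z)-\mathcal T\|_F^2$, where $f$ is any real function of the singular values $\sigma_{ij}(\mathcal Z)$.
3. The limit of every convergent run of IR-t-TNN [1] with this squared loss and bounded parameters $\mu^{(k)}$.

The function $f$, the weights and the thresholds may depend on the data in any way.

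**Theorem 4 (Aligned Decoders):** Let $0<a<1$, $r\ge1$, $n_3\ge2$ and $0<w\le1$. There is an $a$-regular operator $\Phi$ of order $r$, with $n_1=n_2\le5r/a$, that has the following property. For each $x>0$ there are tensors $\mathcal X_1,\mathcal X_2$ with the same observation $\mathcal T$ such that, for every aligned $\mathcal Z$ and every penalty,

$$\max\left\{\frac{\Psi(\mathcal X_1-\mathcal Z)}{\Psi((\mathcal X_1)_{>r})},\ \frac{\|\mathcal X_2-\mathcal Z\|_*}{\|(\mathcal X_2)_{>r}\|_*}\right\}\ge\frac a{24}\min\left\{\frac{n_3\psi(wx)}{\psi(x)},\ \frac1{n_3w}\right\}.\tag{9}$$

*Remark 3:* Suppose an aligned decoder has constant $C$ for both $\psi$ and the t-TNN on all $a$-regular operators. For the seven bounded or logarithmic penalties, take $w=n_3^{-2}$ and let $x\to\infty$. This gives $C\ge an_3/24$. The order is sharp, because the noiseless decoder of Theorem 2 is aligned. For $L_p$, the choice $w=n_3^{-2/(1+p)}$ gives $C\ge(a/24)\,n_3^{(1-p)/(1+p)}$.

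## VI. CONCLUSION

Under the robust NSP for capped $L_1$, the recovery guarantee of [1] holds, up to constants, for one estimate and all concave penalties. In the worst case, no aligned decoder provides such an estimate with a constant independent of $n_3$. Unless P = NP, polynomial-time decoders lose a factor of order $\omega_\psi(n_3)$ even for a single penalty, and convex minimization with truncation attains that order.

Two questions remain open. One is the exact loss of aligned decoders for $L_p$, which lies between the orders $n_3^{(1-p)/(1+p)}$ and $n_3^{1-p}$. The other is the size of the computational gap when $n_1$ and $n_2$ stay bounded and only $n_3$ grows.

## APPENDIX A: PROOFS OF THE PROPOSITIONS

*Proof of Proposition 1:* We use Weyl's inequality $\sigma_{i+k}(W)\le\sigma_i(W-R)$ for matrices with $\operatorname{rank}R\le k$.

1\) Suppose a slice of $\mathcal R$ has rank $k$. In that slice, bound the first $k$ terms of $K_\lambda(\mathcal W)$ by $\lambda$ and the others by the singular values of $\mathcal S$. This gives $K_\lambda(\mathcal W)\le\lambda\operatorname{rank}_a(\mathcal R)+\|\mathcal S\|_*$. Equality holds when $\mathcal R$ retains exactly the singular values above $\lambda$. This $\mathcal R$ is real, since thresholding commutes with complex conjugation.

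2\) Let $y_1<\dots<y_k$ be the distinct positive values among the $x_l$, and let $y_0=0$. Let $d_i$ be the slope of the chord of $\psi$ on $[y_{i-1},y_i]$, and let $d_{k+1}=0$. At each $x_l$, the function $\psi$ agrees with $\sum_i(d_i-d_{i+1})\min\{x,y_i\}$, whose coefficients are nonnegative.

3\) Part 1 shows that $K_\lambda$ is subadditive, and part 2 transfers this to $\Psi$. The second claim follows from Weyl's inequality.

4\) Apply Jensen's inequality to the $kn_3$ leading singular values, padding with zeros if $k>n$. ∎

*Proof of Proposition 2:* The tensor $\mathcal H-\Phi(\mathcal H)$ lies in the null space, and $\psi$ is $\psi'(0)$-Lipschitz. By (2),

$$\Psi(\mathcal H_{\le r})-a\Psi(\mathcal H_{>r})\le\psi'(0)\|\Phi(\mathcal H)\|_*\le\sqrt n\,\psi'(0)\|\Phi(\mathcal H)\|_F.$$

Next, let $\operatorname{rank}_t(\mathcal W)\le2r$ and put $\mathcal H=\mathcal W-\Phi(\mathcal W)$. Von Neumann's trace inequality and the Cauchy–Schwarz inequality give

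$$\|\mathcal H\|_F^2=\langle\mathcal W,\mathcal H\rangle\le\|\mathcal W\|_F\|\mathcal H_{\le2r}\|_F\le\sqrt a\,\|\mathcal W\|_F\|\mathcal H\|_F.$$

The claim follows from $\|\Phi(\mathcal W)\|_F^2=\|\mathcal W\|_F^2-\|\mathcal H\|_F^2$. ∎

*Proof of Proposition 3:* If $\mathcal Y$ and $\mathcal Z$ have the same singular vectors, each Fourier slice of $\mathcal Y*\mathcal Z^\top$ is Hermitian. This proves part 1.

For the other parts, put $\mathcal Y(\mathcal Z)=\mathcal Z-\Phi(\mathcal Z)+\mathcal T$. This tensor has observation $\mathcal T$, and the gradient of the loss at $\mathcal Z$ is $\mathcal Z-\mathcal Y(\mathcal Z)$.

If $\mathcal A^\top=-\mathcal A$, then $f$ is constant along the curve $t\mapsto\exp(t\mathcal A)*\mathcal Z$. At a local minimizer we therefore have $\langle(\mathcal Z-\mathcal Y(\mathcal Z))*\mathcal Z^\top,\mathcal A\rangle=0$ for all such $\mathcal A$. Hence $\mathcal Y(\mathcal Z)*\mathcal Z^\top$ is symmetric, which proves part 2.

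IR-t-TNN obtains $\mathcal Z_{k+1}$ by shrinking the singular values of $\mathcal Z_k-(\mathcal Z_k-\mathcal Y(\mathcal Z_k))/\mu^{(k)}$. So $\big((\mu^{(k)}-1)\mathcal Z_k+\mathcal Y(\mathcal Z_k)\big)*\mathcal Z_{k+1}^\top$ is symmetric. Passing to the limit along a subsequence on which $\mu^{(k)}$ converges proves part 3. ∎

## APPENDIX B: PROOFS FOR SECTION III

*Proof of Lemma 1:* We begin with a splitting property. If $K_\lambda(\mathcal W)\le\lambda\rho+\eta$ for all $\lambda>0$, then

$$\mathcal W=\mathcal R+\mathcal S\quad\text{with}\quad\operatorname{rank}_a(\mathcal R)\le2\rho,\quad\|\mathcal S\|_*\le2\eta.\tag{10}$$

For $\rho,\eta>0$, use Proposition 1.1 with $\lambda=\eta/\rho$. For $\rho=0$, let $\lambda\to\infty$ and take $\mathcal R=0$. For $\eta=0$, divide by $\lambda$, let $\lambda\to0$ and take $\mathcal S=0$.

Round each positive $\rho_\alpha$ and $\eta_\alpha$ up to the nearest integer power of two, and leave zeros unchanged. Among the rounded pairs, keep those that are minimal in the coordinatewise order, with one tensor for each such pair. Number them so that

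$$\hat\rho_1<\dots<\hat\rho_J,\qquad\hat\eta_1>\dots>\hat\eta_J.$$

Each sequence consists of distinct powers of two and possibly zero. Hence $\sum_{i<j}\hat\rho_i\le\hat\rho_j$ and $\sum_{i>j}\hat\eta_i\le\hat\eta_j$.

By (4) and (10), for $i<J$ we can write $\mathcal X_i-\mathcal X_{i+1}=\mathcal R_i+\mathcal S_i$ with

$$\operatorname{rank}_a(\mathcal R_i)\le2(\hat\rho_i+\hat\rho_{i+1}),\qquad\|\mathcal S_i\|_*\le2(\hat\eta_i+\hat\eta_{i+1}).$$

The tensor

$$\mathcal Z=\mathcal X_j+\sum_{i<j}\mathcal R_i-\sum_{j\le i<J}\mathcal S_i$$

does not depend on $j$, because $\mathcal X_{j+1}+\mathcal R_j=\mathcal X_j-\mathcal S_j$. The first sum has average rank at most $6\hat\rho_j$, and the second has t-TNN at most $6\hat\eta_j$. Thus $K_\lambda(\mathcal Z-\mathcal X_j)\le6(\lambda\hat\rho_j+\hat\eta_j)$.

For every $\alpha$ there is a $j$ with $\hat\rho_j\le2\rho_\alpha$ and $\hat\eta_j\le2\eta_\alpha$. Using (4) once more,

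$$K_\lambda(\mathcal Z-\mathcal X_\alpha)\le7(\lambda\hat\rho_j+\hat\eta_j)+\lambda\rho_\alpha+\eta_\alpha\le15(\lambda\rho_\alpha+\eta_\alpha).\qquad∎$$

*Proof of Theorem 1:* Since $K_\lambda(\mathcal H)=\lambda K_1(\mathcal H/\lambda)$, condition (5) holds for every $K_\lambda$ with the same $D$ and $B$.

Fix $\mathcal T$ and write $\varepsilon(\mathcal X)=\|\Phi(\mathcal X)-\mathcal T\|_F$. Let $\alpha$ range over all triples $(\mathcal X,\mathcal R,\mathcal S)$ with $\mathcal X_{>r}=\mathcal R+\mathcal S$, and set

$$\mathcal X_\alpha=\mathcal X,\qquad\rho_\alpha=D\operatorname{rank}_a(\mathcal R),\qquad\eta_\alpha=D\|\mathcal S\|_*+B\varepsilon(\mathcal X).$$

The tensor $\mathcal H=\mathcal X_\alpha-\mathcal X_\beta$ differs from one of tubal rank at most $2r$ by $\mathcal R_\alpha+\mathcal S_\alpha-\mathcal R_\beta-\mathcal S_\beta$. Also, $\|\Phi(\mathcal H)\|_F\le\varepsilon(\mathcal X_\alpha)+\varepsilon(\mathcal X_\beta)$. So (5) and Proposition 1 give (4).

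By Lemma 1, the closed sets

$$F_\alpha=\{\mathcal Z:K_\lambda(\mathcal Z-\mathcal X_\alpha)\le15(\lambda\rho_\alpha+\eta_\alpha)\text{ for all }\lambda>0\}$$

have the finite intersection property. A triple with $\mathcal R=0$ gives a bounded set, as one sees by letting $\lambda\to\infty$. By compactness, some $\mathcal Z$ lies in every $F_\alpha$. Choosing an optimal splitting of $\mathcal X_{>r}$ for each $\lambda$, we obtain

$$K_\lambda(\mathcal Z-\mathcal X)\le15D\,K_\lambda(\mathcal X_{>r})+15B\varepsilon(\mathcal X)\quad\text{for all }\mathcal X\text{ and }\lambda.$$

Define $\Delta(\mathcal T)=\mathcal Z_{\le r}$, and abbreviate $\varepsilon=\varepsilon(\mathcal X)$. Proposition 1.3 gives

$$K_\lambda(\mathcal Z_{\le r}-\mathcal X_{\le r})\le2K_\lambda(\mathcal Z-\mathcal X_{\le r})\le(30D+2)K_\lambda(\mathcal X_{>r})+30B\varepsilon.$$

The left side is also at most $2r\lambda$, because its argument has tubal rank at most $2r$. Consequently,

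$$K_\lambda(\mathcal X-\Delta(\mathcal T))\le(30D+3)K_\lambda(\mathcal X_{>r})+2r\min\{15B\varepsilon/r,\lambda\}.$$

Proposition 1.2 now yields (6).

For the converse, fix $\mathcal H$ and put $\mathcal T=-\Phi(\mathcal H_{\le r})$. The guarantee for $\mathcal X=-\mathcal H_{\le r}$ forces $\Delta(\mathcal T)=-\mathcal H_{\le r}$. The guarantee for $\mathcal X=\mathcal H_{>r}$ is then exactly (5). This is the argument of [11]. ∎

*Proof of Corollary 1:* By (3),

$$K_1(\mathcal H_{\le2r})\le2K_1(\mathcal H_{\le r})\le\frac{2aK_1(\mathcal H)+2b\|\Phi(\mathcal H)\|_F}{1+a}.$$

Add $K_1(\mathcal H_{>2r})$ to both sides and rearrange. This gives (5) with $D=(1+a)/(1-a)$ and $B=2b/(1-a)$. ∎

## APPENDIX C: PROOF OF THEOREM 2

Put $\delta=(1-a)/4$, so that $s=\lfloor(1+\delta)r\rfloor$. Let $\mathcal H=\mathcal Y-\mathcal X$ and $t=\|\mathcal X_{>s}\|_*$.

*Step 1: The error in the t-TNN.* By minimality and (2),

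$$\|\mathcal X\|_*\ge\|\mathcal Y\|_*\ge\|\mathcal X\|_*-2t+\|\mathcal H\|_*-2\|\mathcal H_{\le s}\|_*.$$

By (3) and $\|\Phi(\mathcal H)\|_F\le2\varepsilon$,

$$\|\mathcal H_{\le s}\|_*\le(1+\delta)\|\mathcal H_{\le r}\|_*\le\frac{1+\delta}{1+a}\big(a\|\mathcal H\|_*+2b\varepsilon\big).$$

Since $1-2a(1+\delta)/(1+a)\ge\delta$ and $4(1+\delta)\le5$, these inequalities give $\delta\|\mathcal H\|_*\le2t+5b\varepsilon$. Therefore

$$\|\mathcal Y_{\le s}-\mathcal X_{\le s}\|_*\le2\|\mathcal Y-\mathcal X_{\le s}\|_*\le2\|\mathcal H\|_*+2t\le\frac{5t+10b\varepsilon}{\delta}.\tag{11}$$

*Step 2: Passing to $\Psi$.* The tensor on the left of (11) has tubal rank at most $3r$. Proposition 1 and the scalar properties of $\psi$ give

$$\Psi(\mathcal X-\mathcal Y_{\le s})\le\Psi(\mathcal X_{>r})+\frac{5r}\delta\,\psi(t/r)+\frac{10r}\delta\,\psi(b\varepsilon/r).\tag{12}$$

Assume $t>0$, since otherwise (8) follows at once. Put $y=n_3t/r$. We claim that $n_3\Psi(\mathcal X_{>r})\ge\delta r\psi(y)$.

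If $\sigma_{s+1,j}(\mathcal X)\ge y$ for some $j$, then that slice has $s+1-r>\delta r$ tail singular values of size at least $y$, and the claim holds. Otherwise, concavity gives $\psi(\sigma_{ij})\ge\sigma_{ij}\psi(y)/y$ for all $i>s$. Summing yields $n_3\Psi(\mathcal X_{>s})\ge r\psi(y)$, and the claim holds again.

It follows that

$$r\psi(t/r)=r\psi(y/n_3)\le\frac{\omega_\psi(n_3)}{n_3}\,r\psi(y)\le\frac{\omega_\psi(n_3)}\delta\,\Psi(\mathcal X_{>r}).$$

Substituting this in (12) proves (8).

*Step 3: Finite precision.* Let $\varepsilon=0$, let the input be rational, and let $\Phi$ be $a$-regular. By Proposition 2, (3) holds for the t-TNN. Put $\xi'=\delta\xi/(4n_3)$.

The ellipsoid method [19] finds a feasible $\mathcal Y$ whose t-TNN is within $\xi'$ of the minimum. Approximate SVDs then give a rational $\mathcal Z$ within Frobenius distance $\xi'$ of a tensor $\mathcal Z'$ with $\operatorname{rank}_t(\mathcal Z')\le s$ and $\|\mathcal Y-\mathcal Z'\|_*\le\|\mathcal Y_{>s}\|_*+\xi'$. Both computations take polynomial time.

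Step 1 now gives $\|\mathcal X_{\le s}-\mathcal Z'\|_*\le(5t+3\xi')/\delta$. Write $\mathcal X_{\le s}-\mathcal Z'=\mathcal W+\mathcal W'$, where both terms are scalar multiples of the left side, $\|\mathcal W\|_*\le5t/\delta$ and $\|\mathcal W'\|_*\le3\xi'/\delta$. Step 2 applies to $\mathcal X_{>s}+\mathcal W$. The remaining error $\mathcal W'+\mathcal Z'-\mathcal Z$ has all singular values at most $4n_3\xi'/\delta=\xi$. This proves (7). ∎

## APPENDIX D: PROOF OF THEOREM 3

### A. Label Cover as a Linear System

A Label Cover instance consists of a bipartite graph, a finite alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(u,u')$. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $u'$. The *value* of the instance is the largest fraction of edges satisfied by one labeling.

We use the following consequence of the PCP theorem and parallel repetition [20]–[22].

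> For every $\gamma>0$ there are an alphabet $\Sigma$ and a polynomial-time map from Boolean formulas to Label Cover instances over $\Sigma$ on biregular graphs, such that satisfiable formulas give value $1$ and unsatisfiable formulas give value at most $\gamma$.

We may replace every left vertex by $k$ copies, every right vertex by $k'$ copies, and every edge by all $kk'$ corresponding edges. This preserves the value, as one sees by choosing a random copy of each vertex.

Given two instances, let $P$ be the product of their four side sizes, and enlarge each side to $2P^2$ vertices. Both graphs are then regular and have the same number $r=4P^2$ of vertices. In particular, $\sqrt r$ is an integer.

For an instance with $r$ vertices, let $V$ be the space of pairs $(v,h)\in\mathbb R^{r|\Sigma|}\times\mathbb R$ such that

$$\sum_{\ell\in\Sigma}v(u,\ell)=h,\qquad\sum_{\ell:\,\pi_e(\ell)=\ell'}v(u,\ell)=v(u',\ell').\tag{13}$$

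The first equation is imposed at every vertex $u$. The second is imposed for every edge $e=(u,u')$ and every label $\ell'$. If the value is $1$, the indicator vector $v^\star$ of a satisfying labeling has $r$ ones, and $(v^\star,1)\in V$.

**Lemma 2:** Let $g>1$. Suppose the graph is regular and the value is at most $1/g^2$. Then, for all $(v,h)\in V$ and $\lambda>0$,

$$\sum_{u,\ell}\min\{|v(u,\ell)|,\lambda\}\ge\frac r8\min\{|h|,g\lambda\}.$$

*Proof:* Suppose not, and put $M=\min\{|h|,g\lambda\}>0$. Call a vertex $u$ *good* if $\sum_\ell\min\{|v(u,\ell)|,\lambda\}<M/2$. Fewer than $r/4$ vertices are not good. By regularity, more than half of the edges have two good ends.

For a good vertex, let $L_u=\{\ell:|v(u,\ell)|>\lambda\}$. Then $|L_u|<g/2$ and $\sum_{\ell\notin L_u}|v(u,\ell)|<|h|/2$.

Let $e=(u,u')$ have two good ends. If $\pi_e(L_u)$ were disjoint from $L_{u'}$, then (13) would give

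$$|h|\le\Big|\sum_{\ell'\in L_{u'}}v(u',\ell')\Big|+\sum_{\ell'\notin L_{u'}}|v(u',\ell')|\le\sum_{\ell\notin L_u}|v(u,\ell)|+\sum_{\ell'\notin L_{u'}}|v(u',\ell')|<|h|.$$

So the two lists contain a pair of labels that satisfies $e$.

Label each good vertex with a nonempty list independently and uniformly from that list, and label the other vertices arbitrarily. The expected fraction of satisfied edges exceeds $\frac12\cdot\frac4{g^2}$. This contradicts the bound on the value. ∎

### B. The Recovery Instance

Assume an efficient decoder with constant $C<a^2\omega_\psi(n_3)/800$ exists. Set

$$q=\lceil4/a\rceil\le5/a,\qquad g=4qn_3,$$

and let $\Sigma$ be the alphabet for $\gamma=1/g^2$. Since $32q^2C<\omega_\psi(n_3)$ and $\psi$ is continuous, there are rational numbers $x,\xi>0$ with

$$\frac{2qC\,\psi(x)}{n_3}+(2|\Sigma|+q+1)\,\psi(\xi)<\frac{\psi(x/n_3)}{16q}.\tag{14}$$

All of these quantities are constants.

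We shall use the decoder to solve the following problem: given two formulas of which exactly one is satisfiable, find that one.

Convert the formulas to Label Cover instances with $r$ vertices each, and let $V_0,V_1$ be their spaces (13). For $v=(v_0,v_1)\in\mathbb R^{2r|\Sigma|}$ and $h\in\mathbb R$, let $z$ be the column vector $(v/\sqrt r,\,h)$. Define $\mathcal X(v,h)$ by taking its first (zero-frequency) Fourier slice to be

$$\operatorname{diag}(v)\ \oplus\ (I_{qr}\otimes z^\top)\ \oplus\ \frac hg I_r,$$

and all its other Fourier slices to be $0\oplus0\oplus\frac hgI_r$.

In the original domain, the first two blocks appear in every frontal slice, divided by $n_3$, and the third block is $(h/g)\mathcal I$. Thus $\mathcal X(v,h)$ is real and depends linearly on $(v,h)$ with rational coefficients. Its size is polynomial, and $n=(2|\Sigma|+q+1)r$.

Let $\Phi$ be the orthogonal projection with null space

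$$N=\{\mathcal X(v,h):(v_0,-h)\in V_0,\ (v_1,h)\in V_1\},$$

and put

$$A=\{\mathcal X(v,h):(v_0,x-h)\in V_0,\ (v_1,h)\in V_1\}.$$

If formula $0$ is satisfiable, then $A$ contains $\mathcal X^\star=\mathcal X((xv^\star,0),0)$. If formula $1$ is satisfiable, it contains $\mathcal X^\star=\mathcal X((0,xv^\star),x)$. In either case $A$ is a coset of $N$. Rational linear algebra computes $\Phi$ and the common observation $\mathcal T$ of the elements of $A$ in polynomial time.

### C. The Operator Is Regular

Let $\mathcal H=\mathcal X(v,h)\in N$ and $\lambda>0$. Put

$$P_1=\sum_l\min\{|v_l|,\lambda\},\qquad P_2=r\min\{\|z\|_2,\lambda\},\qquad P_3=n_3r\min\{|h|/g,\lambda\},$$

where $l$ runs over the coordinates of $v$. The second block has $qr$ singular values equal to $\|z\|_2$, so

$$n_3K_\lambda(\mathcal H)=P_1+qP_2+P_3.$$

The $r$ largest numbers $|v_l|$ have mean at most $\|v\|_2/\sqrt r\le\|z\|_2$, so they contribute at most $P_2$ to $P_1$. The $r$ leading singular values of a slice include at most $r$ from each block. Hence

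$$n_3K_\lambda(\mathcal H_{\le r})\le2P_2+P_3.$$

Lemma 2, applied to the instance of the unsatisfiable formula, gives $P_3\le8n_3P_1/g=2P_1/q$. Therefore $K_\lambda(\mathcal H_{\le r})\le(2/q)K_\lambda(\mathcal H)$, and so

$$K_\lambda(\mathcal H_{\le r})\le\frac2{q-2}\,K_\lambda(\mathcal H_{>r})\le aK_\lambda(\mathcal H_{>r}).$$

Proposition 1.2 extends this inequality to every penalty.

Similarly, using $\|v\|_2^2+rh^2=r\|z\|_2^2$,

$$n_3\|\mathcal H_{\le2r}\|_F^2\le\|v\|_2^2+2r\|z\|_2^2+\frac{n_3rh^2}{g^2}\le3r\|z\|_2^2\le\frac3q\,n_3\|\mathcal H\|_F^2.$$

Since $3/q\le a$, the operator $\Phi$ is $a$-regular of order $r$.

### D. The Decoder Selects the Satisfiable Formula

The first block of $\mathcal X^\star$ has $r$ nonzero singular values, all equal to $x$. The second block has $qr$ singular values, all at most $\sqrt2x$. The third block has tubal rank at most $r$. By Proposition 1.3,

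$$\Psi(\mathcal X^\star_{>r})\le\frac{(1+\sqrt2q)\,r\psi(x)}{n_3}\le\frac{2qr\,\psi(x)}{n_3}.$$

Run the decoder with tolerance $\xi$ to obtain $\mathcal Z$. Put $\tau=x/(2g)=x/(8qn_3)$. By (7) and (14),

$$\Psi(\mathcal X^\star-\mathcal Z)<\frac{r\,\psi(x/n_3)}{16q}\le\frac r2\,\psi(\tau).$$

Let $\mathcal Z'$ be the $r\times r\times n_3$ subtensor of $\mathcal Z$ in the position of the third block. Let $\mathcal E=\mathcal Z'-(h^\star/g)\mathcal I$, where $h^\star\in\{0,x\}$ is the parameter of $\mathcal X^\star$. Passing to a submatrix does not increase singular values, so $\Psi(\mathcal E)<\frac r2\psi(\tau)$. Thus fewer than half of the $rn_3$ singular values of $\mathcal E$ are at least $\tau$.

If $h^\star=0$, then $\mathcal Z'=\mathcal E$, so fewer than half of the singular values of $\mathcal Z'$ are at least $\tau$.

If $h^\star=x$, then $\mathcal Z'=2\tau\mathcal I+\mathcal E$. A slice of $\mathcal E$ with $k$ singular values below $\tau$ has norm below $\tau$ on a subspace of dimension $k$. The same slice of $\mathcal Z'$ then has at least $k$ singular values above $\tau$. So more than half of the singular values of $\mathcal Z'$ are at least $\tau$.

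These singular values are those of the rational block circulant matrix $Q$ of $\mathcal Z'$. The inertia of $Q^\top Q-\tau^2I$ therefore distinguishes the two cases exactly, in polynomial time. This identifies the satisfiable formula.

Finally, apply the procedure to an arbitrary pair of formulas, returning formula $0$ if $A$ is empty or the decoder produces no tensor of the right size. It runs in polynomial time. It returns a satisfiable formula whenever at least one is satisfiable, because either answer is correct when both are.

To decide SAT, apply it to the two restrictions of a formula obtained by fixing its first variable. Keep the selected restriction and repeat. The original formula is satisfiable if and only if the final assignment satisfies it. Hence P = NP. ∎

## APPENDIX E: PROOF OF THEOREM 4

Let $q=\lceil2/a\rceil\le3/a$ and $n_1=n_2=(q+2)r$. Put

$$G=\begin{pmatrix}I_r&0\\0&0\end{pmatrix},\qquad J=\begin{pmatrix}0&0\\I_r&0\end{pmatrix}\in\mathbb R^{2r\times2r}.$$

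The matrix $J-J^\top$ has $2r$ singular values equal to $1$. For $t\in\mathbb R$, let $\mathcal Y_t$ be the real tensor with Fourier slices $xY_j(t)$, where

$$Y_1(t)=(G+tJ)\oplus(t-1)I_{qr},\qquad Y_j(t)=(G+twJ)\oplus twI_{qr}\quad(j\ge2).$$

Let $\Phi$ be the orthogonal projection whose null space is spanned by $\mathcal Y_1-\mathcal Y_0$. It does not depend on $x$. Each Fourier slice of $\mathcal Y_1-\mathcal Y_0$ has exactly $(q+1)r$ nonzero singular values, and they are equal. The two inequalities of Definition 3 thus hold with constants $1/q$ and $2/(q+1)$, so $\Phi$ is $a$-regular.

Take $\mathcal X_1=\mathcal Y_0$ and $\mathcal X_2=\mathcal Y_1$. The tensors with their common observation are exactly the $\mathcal Y_t$, and

$$\Psi((\mathcal X_1)_{>r})=\frac{qr\,\psi(x)}{n_3},\qquad0<\|(\mathcal X_2)_{>r}\|_*\le qrwx.\tag{15}$$

Let $\mathcal Z$ be aligned, with Fourier slices $Z_j$. Then there is a $t$ such that $Y_j(t)Z_j^H$ is Hermitian for every $j$.

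*Case 1: $|t-1|\ge1/2$.* Write $Z_1=xY_1(1)+E$. The Hermitian condition becomes

$$EY_1(t)^H-Y_1(t)E^H=x(t-1)(J-J^\top)\oplus0.$$

The spectral norm of $Y_1(t)$ is at most $1+|t|\le5|t-1|$. Taking matrix nuclear norms gives $\sum_i\sigma_i(E)\ge rx/5$. So $\|\mathcal X_2-\mathcal Z\|_*\ge rx/(5n_3)$. By (15), the second ratio in (9) is at least $1/(5qn_3w)$.

*Case 2: $1/2<t<3/2$.* For $j\ge2$, write $Z_j=xY_j(0)+E_j$. The Hermitian condition becomes

$$E_jY_j(t)^H-Y_j(t)E_j^H=xtw\,(J-J^\top)\oplus0.$$

The spectral norm of $Y_j(t)$ is at most $2$. The proof of subadditivity in Proposition 1 applies to a single complex matrix, and gives

$$r\psi(wx)\le2r\psi(twx)\le2\sum_i\psi(2\sigma_i(E_j))\le4\sum_i\psi(\sigma_i(E_j)).$$

Summing over $j\ge2$ and using $n_3\ge2$, we get $\Psi(\mathcal X_1-\mathcal Z)\ge r\psi(wx)/8$. By (15), the first ratio in (9) is at least $n_3\psi(wx)/(8q\psi(x))$.

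Since $8q\le24/a$, both cases imply (9). ∎
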